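# Optimal Cycle Periods for Combinations of LMS Filters with Coefficients Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic coefficients feedback resets the components of a combination of adaptive filters to the combined coefficients every $L$ iterations. The case $L=1$ is a variable step size algorithm and $L\to\infty$ is a combination of independent filters. Experiments favor intermediate periods, but do not tell whether a better supervisor would remove this advantage. We show that it would not. For convex combinations of two LMS filters with white Gaussian regressors, we determine, for every $L$ and up to logarithmic factors, the least cumulative excess error that an error-driven supervisor can guarantee over $T$ iterations containing one abrupt change. Both extremes cost $T^{1/3}$. The minimum is $T^{1/4}$, and it is attained for $T^{1/4}\le L\le T^{1/2}$. The penalty on short cycles is informational: with any number of filters and arbitrary affine weights, the cost is at least a constant times $(T/L)^{1/3}$.

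## I. Introduction

Adaptive filters (AFs) need large step sizes to recover from changes and small ones to be accurate between changes. Variable step size (VSS) algorithms handle this conflict by adjusting a single filter [1]–[3]. Combinations of AFs run a fast and a slow filter and let a supervisor mix them [4], [5]. If the two filters run independently, the combination stagnates until the slow one catches up, which motivated conditional transfers of coefficients [4], [6].

Chamon and Lopes [7], building on [8], studied a different remedy: every $L$ iterations, all filters restart from the combined coefficients. They showed that $L=1$ yields a VSS algorithm, observed that this choice slows their gradient supervisor, and found by simulation that a broad range of intermediate periods works well. Their models describe given supervisors under separation approximations. This leaves open a basic question: *if the supervisor and the step sizes are designed as well as possible, does the cycle period still matter, and how long should it be?*

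The closest result we know is due to Pesme, Dieuleveut, and Flammarion [9]. They proved that one statistic, the averaged inner product of consecutive stochastic gradients, needs about $\mu^{-2}$ samples to diagnose convergence at step size $\mu$. This does not exclude other statistics, and it does not involve cycles. Without structural restrictions, the cost of a change is only polylogarithmic in the horizon [10], [11]. The polynomial costs found here therefore come from the structure of the combination.

We answer the question by

- determining the minimax cumulative excess error of a convex combination of two LMS filters for every cycle period;
- showing that intermediate periods outperform both $L=1$ and independent filters by a polynomial factor;
- proving a lower bound for short cycles that holds for all error-driven supervisors and any number of filters;
- constructing a supervisor with a few scalar states that attains the minimax cost.

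No separation or small variance approximation is used.

**Notation.** Iterations appear as subscripts on vectors ($w_i$) and in parentheses on signals [$d(i)$]. Positive constants $c,C$ depend only on the filter length $M$ and may change between occurrences. The horizon $T$ is large and $\Lambda=\log T$. We write $x\lesssim y$ for $x\le C\Lambda^Cy$, and $x\asymp y$ if also $y\lesssim x$. The indicator function is $\mathbb I$ and $\mathrm{KL}$ is relative entropy.

## II. Combinations with Cyclic Feedback

### A. The component filters and the topology

Call the multiples of $L$ *boundaries*. The $N$ component filters start at $w_{n,0}=0$ and follow

$$
w_{n,i}=a_{n,i}+\mu_nu_i\,[d(i)-u_i^Ta_{n,i}],\qquad
a_{n,i}=\begin{cases}w_{i-1},& i-1\text{ a boundary},\\ w_{n,i-1},&\text{otherwise.}\end{cases}\tag{1}
$$

The global coefficients are

$$
w_i=\sum_{n=1}^N\eta_n(i)w_{n,i},\qquad \sum_{n=1}^N\eta_n(i)=1.\tag{2}
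$$

This is the topology of [7]. We take $1\le L\le T$, since $L=T$ already gives the parallel-independent combination. For $N=2$ we write $\eta=\eta_1$ and call the combination *convex* if $0\le\eta(i)\le1$.

### B. The supervisor

The local and global errors are $e_n(i)=d(i)-u_i^Tw_{n,i-1}$ and $e(i)=d(i)-u_i^Tw_{i-1}$.

**A.1** (*Error-driven supervisor*). The weights at iteration $i$ are measurable functions of $\{e_n(j),\|u_j\|: n\le N,\ j\le i\}$ and of an independent random seed.

Memory and computation are unrestricted. The filter outputs differ by $e_2(i)-e_1(i)$, so A.1 covers every supervisor in [7], normalized or not, with any activation function.

### C. The scenario

The data follow $d(i)=u_i^Tw_i^o+v(i)$ for $i=1,\dots,T$.

**A.2** (*White Gaussian data*). The variables $u_i\sim\mathcal N(0,I_M)$ and $v(i)\sim\mathcal N(0,1)$ are all independent, and $M\ge2$ is fixed.

**A.3** (*One abrupt change*). We have $w_i^o=\theta_0$ for $i\le\tau$ and $w_i^o=\theta_1$ for $i>\tau$. The instant $\tau\ge1$ and the vectors $\theta_0,\theta_1$ are deterministic and unknown, with $\|\theta_0\|,\|\theta_1\|\le1$.

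Let $\tilde w_i=w_{i+1}^o-w_i$ and $\tilde w_{n,i}=w_{i+1}^o-w_{n,i}$. The excess mean-square error at iteration $i+1$ is $\mathbb E\|\tilde w_i\|^2$. The *cost* of a combination is

$$
J=\sup_{\theta_0,\theta_1,\tau}\ \sum_{i=0}^{T-1}\mathbb E\|\tilde w_i\|^2 .\tag{3}
$$

The term $i=0$ shows that $J\ge1$.

## III. The Cost of a Cycle Period

Fix a sufficiently small constant $\mu_0\le1/(M+2)$ depending only on $M$. Let $J^\star(T,L)$ be the infimum of (3) over convex combinations of two filters with $0<\mu_2<\mu_1\le\mu_0$.

**Theorem 1.** *Under A.1–A.3, uniformly in $1\le L\le T$,*

$$
J^\star(T,L)\asymp\Psi:=\max\Big\{(T/L)^{1/3},\ T^{1/4},\ \min\big(L^{1/2},T^{1/3}\big)\Big\}.\tag{4}
$$

Explicitly, there are four regimes.

| Cycle period | Minimax cost |
|---|---|
| $1\le L\le T^{1/4}$ | $(T/L)^{1/3}$ |
| $T^{1/4}\le L\le T^{1/2}$ | $T^{1/4}$ |
| $T^{1/2}\le L\le T^{2/3}$ | $L^{1/2}$ |
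| $T^{2/3}\le L\le T$ | $T^{1/3}$ |

For comparison, a standalone LMS filter must balance $1/\mu$ against $\mu T$, which gives $T^{1/2}$. Either extreme topology lowers the exponent to $1/3$, and cyclic feedback lowers it to $1/4$. The flat minimum agrees qualitatively with the insensitivity to $L$ reported in [7].

The first regime cannot be improved by adding filters or by dropping convexity.

**Theorem 2.** *Under A.1–A.3, for any $N$, any step sizes, and any real weights in (2), $J\ge c\,(T/L)^{1/3}$.*

The following heuristic explains (4). The supervisor observes the coefficient error only along $w_{1,i}-w_{2,i}$. This direction is lost after about $\ell=\min(L,1/\mu_1)$ iterations, so evidence adds coherently only over such stretches. A change of squared size $(K\ell)^{-1/2}$ can then go unnoticed for $K$ iterations, at a cost of $\sqrt{K/\ell}$. Absorbing unnoticed changes within $K$ iterations requires a net step size $1/K$, at a cost of $T/K$. The balance is $(T/\ell)^{1/3}$. Increasing $\ell$ has its own price: recovery from a large change costs $1/\mu_1$, and stagnation costs $\mu_1\min(L,1/\mu_2)$.

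### A. Consequence for VSS algorithms

**Corollary 1.** *Let $w_0=0$ and $w_i=w_{i-1}+\hat\mu(i)u_ie(i)$, where $\hat\mu(i)$ is any real function of $\{e(j),\|u_j\|,u_j^Tu_{j-1}:j\le i\}$. Under A.2 and A.3, $J\ge cT^{1/3}$.*

*Proof.* For $N=2$ and $L=1$, (1) and (2) give this recursion with $\hat\mu=\mu_2+\eta(\mu_1-\mu_2)$ [7]. Moreover, $e_2(j)-e_1(j)=(\mu_1-\mu_2)e(j-1)u_j^Tu_{j-1}$, and $e(j-1)\ne0$ almost surely. The rule therefore satisfies A.1, and Theorem 2 applies. ∎

The corollary covers the scalar step size rules of [1]–[3]. It does not cover rules that maintain an additional vector, such as [12].

## IV. Performance Limits

This section proves Theorem 2 and the lower bound in Theorem 1. We bound what the supervisor can learn, then what the component filters can deliver, and finally combine the bounds.

### A. Supervisor analysis

**Proposition 1.** *The bound $J\ge c\,(T/\ell)^{1/3}$ holds in each of the following cases:*

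*(a) $\ell=L$, with arbitrary $N$, step sizes, and real weights;*

*(b) $N=2$, $\mu_1>\mu_2$, and $\ell\ge1$ is such that, when $w_i^o\equiv0$,*

$$
\mathbb P\Big(\max_{i\le T}\|w_{1,i}-w_{2,i}\|\le(\mu_1-\mu_2)\sqrt\ell\Big)\ge\tfrac34 .
$$

*Proof.* See Appendix A. ∎

Case (a) is Theorem 2. Case (b) accounts for the direction being lost within a cycle.

### B. Component filters analysis

**Proposition 2.** *Consider a convex combination with $0<\mu_2<\mu_1\le\mu_0$ and $J\le T^{1/3}$. Then:*

*(i) $1/\mu_1\le CJ$;*

*(ii) $\mu_1\min(L,1/\mu_2)\le C\Lambda J$;*

*(iii) if $\mu_2L\ge8\Lambda$, then $\mu_2T\le CJ$;*

*(iv) if $\mu_1\le\Lambda^{-3}$, $\mu_1L\ge2$, and $w_i^o\equiv0$, then $\max_{i\le T}\|w_{1,i}-w_{2,i}\|\le C\Lambda\sqrt{\mu_1}$ with probability at least $3/4$.*

*Proof.* See Appendix B. ∎

### C. Global analysis

Since $\Psi\le T^{1/3}$, we may assume $J\le T^{1/3}$. If $\mu_2L\ge8\Lambda$, multiplying (i), (ii), and (iii) gives $T\lesssim J^3$, so that $\Psi\lesssim J$.

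Now let $\mu_2L<8\Lambda$. Then (ii) gives $\mu_1L\lesssim J$, and with (i) we obtain $L\lesssim J^2$. Theorem 2 gives $T\le CLJ^3$. It remains to show that $T\lesssim J^4$.

If $\mu_1>\Lambda^{-3}$ or $\mu_1L<16\Lambda$, the preceding bounds give $L\lesssim J$, which suffices. Otherwise $\mu_2\le\mu_1/2$ and (iv) applies. Proposition 1(b) then holds with $\ell=C\Lambda^2/\mu_1\lesssim J$, and $T\le C\ell J^3\lesssim J^4$. This proves the lower bound in (4).

## V. Attaining the Limits

### A. The component filters

Set

$$
\ell=\min(L,\Psi),\qquad \mu_1=\frac1{\Lambda^3\ell},\qquad \mu_2=\frac\Psi T .
$$

For large $T$, we have $2\mu_2\le\mu_1\le\mu_0$. By (4), $\Psi^3\ell\ge T$ and $\Psi^2\ge\min(L,T/\Psi)$. Hence

$$
\frac1{\mu_1}+\mu_2T+\mu_1\min\Big(L,\frac1{\mu_2}\Big)+\sqrt{\frac{\mu_1}{\mu_2}}\lesssim\Psi .\tag{5}
$$

### B. The supervisor

Define

$$
\kappa_n=\lceil\Lambda/\mu_n\rceil,\qquad g=1-(1-\mu_1)^L,\qquad \beta_k=\frac1{1+g(k-1)} .
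$$

The supervisor works in phases, the first starting at iteration $0$. For a phase starting at $\rho$, let $s_1<s_2<\cdots$ be the boundaries not smaller than $\rho+\kappa_1$, and let $t_0=\min(s_1,\rho+\kappa_1+\kappa_2)$.

1. *Hold.* Use $\eta(i)=1$ for $\rho\le i\le t_0$.
2. *Average.* Use $\eta(s_k)=\beta_k$, and $\eta(i)=0$ for all other $i>t_0$.
3. *Monitor.* Divide $\{i>t_0\}$ into consecutive blocks of length $\kappa_2$. Within each block, accumulate
$$\chi(i)=e_2(i+1)\,[e_2(i+1)-e_1(i+1)].$$
If adding $\chi(i)$ takes the sum above a threshold $H$, start a new phase at $i+1$.

The statistic $\chi$ is the update term of the usual gradient supervisor [4], [7] at $\eta=0$. The weights $\beta_k$ are the classical harmonic schedule of stochastic approximation, applied once per cycle.

**Proposition 3.** *There is a threshold $H=\Lambda^C\Psi$ with the following property. Suppose a phase starts at $\rho$ with $R:=\max_n\|\tilde w_{n,\rho}\|\le4$. Given the past, with probability at least $1-T^{-10}$:*

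*(i) $\|\tilde w_{n,i}\|\le R+3$ throughout the phase and at the start of the next one;*

*(ii) a new phase can start only if $\rho<\tau$, and it then starts after $\tau$;*

*(iii) the sum of $\|\tilde w_i\|^2$ over the phase is $\lesssim\Psi$.*

*Proof.* See Appendix C. ∎

### C. Global analysis

The first phase has $R\le1$. By Proposition 3, outside an event of probability at most $2T^{-10}$ there are at most two phases, and their total squared error is $\lesssim\Psi$.

To control the exceptional event, let $W_i=\max_n\|w_{n,i}\|$. Convexity and (1) give

$$
W_i\le\max(1,\mu_1\|u_i\|^2)\,W_{i-1}+\|u_i\|\,|d(i)| .
$$

The factor multiplying $W_{i-1}$ is independent of it. Its fourth moment is at most $1+1/T$, because $\mu_1\le\Lambda^{-3}$. Thus $\mathbb EW_i^4\le CT^4$. By Cauchy–Schwarz, the exceptional event contributes at most $CT^3\cdot T^{-5}$ to (3). Hence $J\lesssim\Psi$, which completes the proof of Theorem 1.

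## VI. Conclusion

Intermediate cycle periods have an advantage that no error-driven supervisor can reproduce at either extreme. Frequent feedback erases the direction along which small changes can be detected, and rare feedback prolongs stagnation. For two convexly combined filters, the best periods lie between $T^{1/4}$ and $T^{1/2}$, up to logarithmic factors.

These results concern independent white Gaussian regressors of fixed length, and the logarithmic factors were not optimized. The supervisor of Section V uses the horizon. Whether gradient supervisors attain (4) remains open, as does the complete law for affine weights or more filters.

## Appendix A: Proof of Proposition 1

We place a small change in a window where the combination is accurate in the absence of changes. Choosing such a window is a standard device in change detection [13], [11]. The main work is to show that the supervisor does not notice the change, although the full data would reveal it.

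Let $\alpha\in(0,1/4)$ be a small constant, fixed at the end. The constants $c,C$ do not depend on $\alpha$. Suppose that $J\le c_0(T/\ell)^{1/3}$, and set

$$
K=\lfloor\alpha^2T/J\rfloor,\qquad r^2=\alpha/\sqrt{K\ell}.
$$

We have $J\ge1$ and $T/(J\ell)\ge J^2/c_0^3$. For $c_0$ small enough in terms of $\alpha$, it follows that

$$
r\le1,\qquad Kr^2\ge40J,\qquad K\ell r^4=\alpha^2,\qquad \ell r^2\le\alpha^2.\tag{6}
$$

Let $\mathbb P_0$ be the law for $w_i^o\equiv0$. Averaging over $1\le\tau\le T/2$ yields a $\tau$ such that, with $t=\tau+K$,

$$
K\,\mathbb E_0\|w_\tau\|^2+K\,\mathbb E_0\|w_t\|^2+\sum_{i=\tau}^{t-1}\mathbb E_0\|w_i\|^2\le C\alpha^2 .\tag{7}
$$

All laws below are laws of the seed and the data up to iteration $t$.

**Step 1: What the supervisor sees.** Let the columns of $Z_i$ be the orthonormal vectors obtained by applying Gram–Schmidt to the differences $w_{n,i}-w_{N,i}$, skipping dependent vectors. For $i>\tau$, let $y_i$ be the normalized component of $u_i$ orthogonal to $Z_{i-1}$, and put $Y_i=[Z_{i-1}\ \ y_i]$. Omit $y_i$ if $Z_{i-1}$ has $M$ columns. Write $u_i=Y_ip_i$, and let $x_i=Z_{i-1}^Tu_i$ be the leading block of $p_i$.

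Given the past, $y_i$ is uniform on the unit sphere orthogonal to $Z_{i-1}$. It is independent of $p_i$, whose law depends only on the number of columns of $Z_{i-1}$.

Let $\mathcal G_\tau$ be generated by the seed, the supervisor's inputs up to $\tau$, and the Gram matrix of the differences at $\tau$. For $i>\tau$, obtain $\mathcal G_i$ by adjoining $(p_i,e(i))$ to $\mathcal G_{i-1}$.

We claim that each $w_{n,i}-w_i$ lies in the range of $Z_i$ and has $\mathcal G_i$-measurable coordinates. This holds at $\tau$ because the weights sum to one. If it holds at $i-1$, then $\|u_i\|$ and

$$e_n(i)=e(i)-u_i^T(w_{n,i-1}-w_{i-1})$$

are $\mathcal G_i$-measurable, and so are the new weights. By (1), each $w_{n,i}-w_{i-1}$ lies in the range of $Y_i$ and has $\mathcal G_i$-measurable coordinates. The claim follows. This also shows that $Z_i=Y_iB_i$, where $B_i$ is $\mathcal G_i$-measurable and has orthonormal columns.

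Starting from $b_\tau=0$, define $b_i$ and $f_i$ by

$$
Z_{i-1}b_{i-1}+w_i-w_{i-1}=Z_ib_i+f_i,\qquad Z_i^Tf_i=0 .
$$

Then

$$
w_i-w_\tau=Z_ib_i+F_i,\qquad F_i=\sum_{j=\tau+1}^if_j.\tag{8}
$$

The vector $f_i$ lies in the range of $Y_i$, and both $b_i$ and $Y_i^Tf_i$ are $\mathcal G_i$-measurable. Therefore the *activity*

$$
A=K\sum_{j=\tau+1}^t\|f_j\|^2+\sum_{i=\tau}^{t-1}\|b_i\|^2
$$

is $\mathcal G_t$-measurable.

**Step 2: Accuracy forces low activity.** Define a reference law $\mathbb P_*$ that equals $\mathbb P_0$ up to $\tau$. Afterwards, $e(i)$ is standard Gaussian and independent of $u_i$ and the past. By (7),

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_*)=\tfrac12\sum_{i=\tau}^{t-1}\mathbb E_0\|w_i\|^2\le C\alpha^2 .
$$

By Pinsker's inequality, these laws differ by at most $C\alpha$ on any event.

Work under $\mathbb P_*$, conditionally on $\mathcal G_t$. Rotating all regressors up to $\tau$ rotates $Z_\tau$ and preserves both their law and the variables generating $\mathcal G_\tau$. The later pairs $(p_i,e(i))$ carry no information about the orientation of the frames. Hence $Z_\tau$ is a uniformly distributed frame, and each $y_i$ is drawn uniformly among the unit vectors orthogonal to $Z_{i-1}$. Every $Y_i$ is thus a uniform frame.

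Right multiplication of $Y_i$ by the orthogonal matrix $2B_iB_i^T-I$ preserves its law, fixes $Z_i$, and changes the sign of $f_i$. Later frames depend on $Y_i$ only through $Z_i$. So $f_i$ is symmetric given $Z_i,Y_{i+1},\dots,Y_t$. In particular, $f_t,f_{t-1},\dots$ is a martingale difference sequence in reverse time, with fixed lengths. From (8),

$$
\mathbb E_*\big[\|w_i-w_\tau\|^2\mid\mathcal G_t\big]=\|b_i\|^2+\sum_{j=\tau+1}^i\|f_j\|^2 .
$$

The conditional fourth moment is at most three times the square of this quantity. Indeed, adding a centered increment of fixed length $\phi$ to a vector $S$ increases $\mathbb E\|S\|^4$ by at most $6\phi^2\mathbb E\|S\|^2+\phi^4$.

Let $X=K\|w_t-w_\tau\|^2+\sum_{i=\tau}^{t-1}\|w_i-w_\tau\|^2$. Its conditional mean is at least $A$. By Minkowski's inequality, its conditional second moment is at most three times its squared conditional mean. The Paley–Zygmund inequality gives $\mathbb P_*(X\ge A/2\mid\mathcal G_t)\ge1/12$. Since $\mathbb E_0X\le C\alpha^2$,

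$$
\mathbb P_*(A>\alpha)\le12\,\mathbb P_*(X>\alpha/2)\le12\,\mathbb P_0(X>\alpha/2)+C\alpha\le C\alpha.\tag{9}
$$

Each $F_i$ is a difference of two partial sums of the reversed martingale. The maximal Azuma inequality, applied to each coordinate, yields

$$
\mathbb P_*\Big(A\le\alpha,\ \max_i\|F_i\|>r/4\Big)\le2M\exp(-cKr^2/\alpha).\tag{10}
$$

**Step 3: A truncated change.** Fix $\delta$ with $\|\delta\|=r$, and define

$$
\begin{aligned}
h_\tau&=\delta-w_\tau\,\mathbb I\{\|w_\tau\|\le r/4\},\\
h_i&=h_{i-1}-f_i\,\mathbb I\{\max\nolimits_{j\le i}\|F_j\|\le r/4\},\\
\bar b_i&=b_i\,\mathbb I\{\textstyle\sum_{j=\tau}^i\|b_j\|^2\le\alpha\}.
\end{aligned}
$$

On every path,

$$
\|h_i-\delta\|\le r/2,\qquad Z_i^Th_i=Z_i^Th_{i-1},\qquad \sum_i\|\bar b_i\|^2\le\alpha.\tag{11}
$$

Let $\mathbb P_1$ equal $\mathbb P_0$ up to $\tau$, and afterwards generate the data by

$$
e(i+1)=u_{i+1}^T(h_i-Z_i\bar b_i)+v(i+1).
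$$

Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_*)\le CKr^2$. When no truncation acts, (8) gives $h_i-Z_i\bar b_i=\delta-w_i$. On such paths, $\mathbb P_1$ has the same density as the true law of a change from $0$ to $\delta$ at $\tau$.

**Step 4: Evidence does not accumulate.** Let $m_i=\mathbb E_1[Z_i^Th_i\mid\mathcal G_i]$. Fix $i$, condition on $\mathcal G_i$, and drop the index $i+1$ from $u,v,p,x,y,Y,B$. The vector $V=Y^Th_i$ is independent of $p$ and has norm at most $2r$. Its mean is $\bar m=(m_i,0)$, where the last entry is absent if $y$ is. Also,

$$
e(i+1)=p^TV-x^T\bar b_i+v.\tag{12}
$$

The mutual information between $V$ and $(p,e(i+1))$ is at most $\frac12\mathbb E_1(p^TV)^2\le2r^2$. Put $\epsilon=\mathbb E_1[V\mid\mathcal G_{i+1}]-\bar m$. Its norm is at most $4r$ times the total variation distance between the posterior and prior laws of $V$. Thus $\epsilon$ is centered and, by Pinsker's inequality, $\mathbb E_1\|\epsilon\|^2\le16r^4$.

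By (11), $m_{i+1}=B^T(\bar m+\epsilon)$. With $\Pi=I-BB^T$,

$$
\|m_{i+1}\|^2=\|\bar m+\epsilon\|^2-\|\Pi(\bar m+\epsilon)\|^2\le\|\bar m+\epsilon\|^2-\tfrac12\|\Pi\bar m\|^2+\|\epsilon\|^2 .
$$

Consequently,

$$
\mathbb E_1[\|m_{i+1}\|^2\mid\mathcal G_i]\le\|m_i\|^2-\tfrac12\mathbb E_1[\|\Pi\bar m\|^2\mid\mathcal G_i]+32r^4.\tag{13}
$$

If $i$ is a boundary, all differences at $i+1$ are multiples of $u$. Then $\|\Pi\bar m\|^2\ge\|m_i\|^2-(x^Tm_i)^2/\|u\|^2$, and the right side has mean $(1-1/M)\|m_i\|^2$. Since $M\ge2$, (13) contracts by a factor $3/4$ once per cycle. In case (a) this suffices, and we set $\sigma=\infty$.

In case (b), write $D_i=w_{1,i}-w_{2,i}$ and $\Delta=\mu_1-\mu_2$. Let $\sigma$ be the first $i\ge\tau$ with $\|D_i\|>\Delta\sqrt\ell$, which is a stopping time for $(\mathcal G_i)$. If $i<\sigma$ is not a boundary, then $D_{i+1}=D_i+\psi u$, where $\psi$ is Gaussian with variance $\Delta^2$ given $u$ and the past. With conditional probability at least $c$, we have $|\psi|\ge\Delta$, $y^Tu\ge1$, and $\|u\|\le2$. On that event, the angle $\varphi$ between $D_i$ and $D_{i+1}$ satisfies

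$$
\sin\varphi=\frac{|\psi|\,y^Tu}{\|D_{i+1}\|}\ge\frac1{\sqrt\ell+2}.
$$

Since $\|\Pi\bar m\|^2=\|m_i\|^2\sin^2\varphi$, (13) contracts by a factor $1-c/\ell$ at every $i<\sigma$.

In both cases, iterating (13) from $\|m_\tau\|\le2r$ and using (6) gives

$$
\sum_{i=\tau}^{t-1}\mathbb E_1\big[\|m_i\|^2\,\mathbb I\{i<\sigma\}\big]\le C(\ell r^2+K\ell r^4)\le C\alpha^2.\tag{14}
$$

**Step 5: The change goes unnoticed.** Given $\mathcal G_i$ and $p$, (12) reads

$$e(i+1)=x^T(m_i-\bar b_i)+U+v,$$

where $U=p^T(V-\bar m)$ is centered and $|U|\le4r\|p\|$. The relative entropy of this variable with respect to $\mathcal N(0,1)$ equals $\frac12[x^T(m_i-\bar b_i)]^2+\mathrm{KL}(U+v\,\|\,v)$. If $U'$ is an independent copy of $U$, then

$$
\mathrm{KL}(U+v\,\|\,v)\le\log\mathbb Ee^{UU'}\le\tfrac12(4r\|p\|)^4 .
$$

Here $\mathbb Ee^{UU'}$ is the second moment of the likelihood ratio, as in [14]. The last inequality is Hoeffding's lemma for the centered variable $UU'$.

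The laws $\mathbb P_1$ and $\mathbb P_*$ agree on $\mathcal G_\tau$ and give $p$ the same conditional law. By the chain rule, (6), (11), and (14), their relative entropy on $\mathcal G_{\min(\sigma,t)}$ is at most

$$
\sum_{i=\tau}^{t-1}\mathbb E_1\big[(\|m_i\|^2+\|\bar b_i\|^2+Cr^4)\,\mathbb I\{i<\sigma\}\big]\le C\alpha .
$$

The event $\{A\le\alpha,\ \sigma\ge t\}$ belongs to this $\sigma$-field. Since $\mathbb P_0(\sigma\ge t)\ge3/4$, Step 2 shows that its $\mathbb P_*$-probability is at least $3/4-C\alpha$. Hence $\mathbb P_1(A\le\alpha)\ge3/4-C\sqrt\alpha$.

Every event $S$ satisfies $\mathbb P_1(S)\log[1/\mathbb P_*(S)]\le\mathrm{KL}(\mathbb P_1\|\mathbb P_*)+\log2$. For small $\alpha$, the event in (10) thus has $\mathbb P_1$-probability at most $C\alpha$. Also, $\mathbb P_1(\|w_\tau\|>r/4)\le C\alpha^2$ by (6) and (7). We can therefore fix $\alpha$ so that

$$
\mathbb P_1\Big(A\le\alpha,\ \|w_\tau\|\le r/4,\ \max_i\|F_i\|\le r/4\Big)\ge\tfrac12 .
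$$

No truncation acts on this event, so it has the same probability under the true change. On it,

$$
\sum_{i=\tau}^{t-1}\|\tilde w_i\|^2=\sum_{i=\tau}^{t-1}\|h_i-Z_ib_i\|^2\ge\frac{Kr^2}8-\alpha\ge4J .
$$

This gives $J\ge2J$, a contradiction. ∎

## Appendix B: Proof of Proposition 2

Write (1) as

$$
\begin{aligned}
w_{n,i}&=a_{n,i}+\mu_n(w_i^o-a_{n,i})+\mu_n\xi_{n,i},\\
\xi_{n,i}&=(u_iu_i^T-I)(w_i^o-a_{n,i})+u_iv(i).
\end{aligned}\tag{15}
$$

The $\xi_{n,i}$ are martingale differences. Here and in Appendix C we use a standard Bernstein-type bound.

**Lemma 1.** *Let $X_j$ be martingale differences in $\mathbb R$ or $\mathbb R^M$ with $\|X_j\|\le\gamma_j[1+\|u_j\|^2+v(j)^2]$, where $\gamma_j$ is known at iteration $j-1$. For any deterministic $\Gamma>0$,*

$$
\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|>C\Lambda\sqrt\Gamma,\ \ \sum_j\gamma_j^2\le\Gamma\Big)\le T^{-20}.
$$

*Proof.* Stop just before $\sum\gamma_j^2$ exceeds $\Gamma$. For $|\lambda|\gamma_j\le c$, each coordinate of $X_j$ has conditional moment generating function at most $\exp(C\lambda^2\gamma_j^2)$. Take $\lambda=\pm c/\sqrt\Gamma$ and apply Markov's inequality. ∎

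In (i)–(iii), the system is constant and equal to the first basis vector.

**(i)** By convexity, iteration $i$ multiplies $1+\max_n\|w_{n,i-1}\|$ by at most $1+\mu_1(\|u_i\|^2+\|u_i\||v(i)|)$. Hence $\mathbb E\|w_i\|\le e^{C\mu_1i}-1\le1/256$ for $i\le c/\mu_1$. It follows that $J\ge c\min(T,1/\mu_1)$, which gives (i) because $J\le T^{1/3}$.

The same argument for the slow filter in the first cycle gives

$$
\mathbb P(\|w_{2,i}\|>1/2)\le1/128,\qquad i\le\min(L,c/\mu_2).\tag{16}
$$

**(ii) and (iii)** We use a first-order expansion of the error, as in [15]. Let $s$ be a boundary and $s+4\Lambda/\mu_n\le i\le\min(s+L,T-1)$. Define

$$
z_n=-\mu_n\sum_{j=s+1}^i(1-\mu_n)^{i-j}u_jv(j).
$$

Within the cycle, each iteration multiplies the mean-square deviation of filter $n$ by $1-2\mu_n+(M+2)\mu_n^2\le1-\mu_n$ and adds $M\mu_n^2$. The initial value is $\mathbb E\|\tilde w_s\|^2\le J\le T$. After $k$ iterations, the deviation is thus at most $T(1-\mu_n)^k+M\mu_n$. By (15) and the orthogonality of martingale differences,

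$$
\mathbb E\|\tilde w_{n,i}-z_n\|^2\le CT(1-\mu_n)^{i-s}+C\mu_n^2\le C\mu_n^2,
$$

where we used $\mu_n\ge1/T$. Hence $\|\tilde w_{n,i}-z_n\|\le\sqrt{\mu_n}/8$, except with probability at most $C\mu_0$.

The first coordinate of $z_n$ is symmetric, with variance at least $\mu_n/4$ and kurtosis at most $9$. By the Paley–Zygmund inequality, it is at least $\sqrt{\mu_n}/4$ with probability at least $1/32$.

For (ii), take $4\Lambda/\mu_1\le i<\min(L,c/\mu_2)$. By (16), with probability at least $1/32-1/128-C\mu_0\ge c$, the first coordinates of $\tilde w_{1,i}$ and $\tilde w_{2,i}$ are both at least $\sqrt{\mu_1}/8$. The same is then true of every convex combination. Summing over $i$ gives $J\ge c\mu_1\min(L,1/\mu_2)-C\Lambda$, and (ii) follows since $J\ge1$.

For (iii), the expansion applies to both filters in the second half of every cycle, hence at $cT$ or more iterations. The first coordinates of $z_1$ and $z_2$ are increasing functions of the same independent variables, namely the first coordinates of $-u_jv(j)$. By Harris's inequality [16], increasing events of independent variables are nonnegatively correlated. So, with probability at least $2^{-10}-C\mu_0\ge c$, both errors have first coordinate at least $\sqrt{\mu_2}/8$. Thus $J\ge c\mu_2T$.

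**(iv)** Let

$$
\bar z_{n,i}=\mu_n\sum_{j\le i}(1-\mu_n)^{i-j}\xi_{n,j}\,\mathbb I\{\|a_{n,j}\|\le1\}.
$$

By Lemma 1, with probability at least $3/4$ all these vectors have norm at most $\varepsilon=C\Lambda\sqrt{\mu_1}\le1/6$. Put $q_{n,i}=w_{n,i}-\bar z_{n,i}$. While the indicators equal one, $q_{n,i}$ is multiplied by $1-\mu_n$ at each iteration, restarting from $w_s-\bar z_{n,s}$ after a boundary $s$.

Suppose that $\|q_{1,s}\|\le\varepsilon$ and $\|q_{2,s}\|\le3\varepsilon$, as is true at $s=0$. Then

$$
w_s-\bar z_{2,s}=\eta(s)\,(q_{1,s}+\bar z_{1,s}-\bar z_{2,s})+[1-\eta(s)]\,q_{2,s}
$$

has norm at most $3\varepsilon$, and $\|w_s-\bar z_{1,s}\|\le5\varepsilon$. Throughout the next cycle, $\|w_{n,i}\|\le6\varepsilon\le1$, so the indicators remain one. Since $5(1-\mu_1)^L\le1$, the hypothesis holds at the next boundary. By induction, $\|w_{1,i}-w_{2,i}\|\le12\varepsilon$ for all $i$. ∎

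## Appendix C: Proof of Proposition 3

Condition on the past at $\rho$, and continue the phase to the horizon as if the threshold were never crossed. This run has deterministic weights, and it coincides with the actual run until the next phase starts. Let $\delta=\theta_1-\theta_0$ if $\tau>\rho$, and $\delta=0$ otherwise. Let $s(i)$ be the larger of $\rho$ and the last boundary strictly before $i$.

By linearity of (15), we can write

$$\tilde w_{n,i}=\pi_{n,i}\delta+\nu_{n,i},\qquad \tilde w_i=\pi_i\delta+\nu_i .$$

The scalars $\pi$ are the deterministic responses to the change and matter only if $\tau>\rho$. They vanish before $\tau$ and equal one at $\tau$. For $i\ge\tau$,

$$
0\le\pi_i\le\pi_{2,i},\qquad \pi_{2,i+1}\le(1-\mu_2)\pi_{2,i},\qquad
\frac{\pi_{1,i}}{\pi_{2,i}}=\Big(\frac{1-\mu_1}{1-\mu_2}\Big)^{i-\max(\tau,s(i))}.\tag{17}
$$

We apply Lemma 1 at most $CT^2$ times and also require $\|u_i\|^2+v(i)^2\le C\Lambda$ for all $i>\rho$. All the resulting bounds hold simultaneously with probability at least $1-T^{-10}$.

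**Step 1: The noise.** Each $\nu$ is a combination of the initial errors and the $\xi_{n,j}$, with deterministic scalar coefficients.

The coefficients of the initial errors are nonnegative and sum to at most one. For $i>t_0$, they sum to at most $1/T$. Indeed, the fast filter runs undisturbed on $[\rho,s_1]$, and the slow filter has either been overwritten at $s_1$ or run undisturbed for $\kappa_2$ iterations.

At iteration $i$, the coefficient of $\xi_{2,j}$ has magnitude at most $\mu_2(1-\mu_2)^{i-j}$. The squares of these coefficients sum to at most $\mu_2$.

For the $\xi_{1,j}$, the squared coefficients in $\nu_{s_1}$ sum to at most $\mu_1$. Those injected into the fast filter during one later cycle sum to at most $g\mu_1$. The cycle ending at $s_k$, $k\ge2$, admits its new terms with weight $\beta_k$ and multiplies the earlier ones by at most $1-g\beta_k=\beta_k/\beta_{k-1}$. The total in $\nu_{s_k}$ is therefore at most

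$$\beta_k^2\,[1+g(k-1)]\,\mu_1=\beta_k\mu_1 .$$

In particular, the squared noise coefficients of every $\nu$ sum to at most $3\mu_1$. Apply Lemma 1 with $\xi_{n,j}$ replaced by zero whenever $\|w_j^o-a_{n,j}\|>7$. Every noise sum is at most $C\Lambda\sqrt{\mu_1}\le1$. By induction, all errors are at most $R+\|\delta\|+1\le R+3\le7$, so the replacement never occurs. This proves (i).

The same application of Lemma 1 gives

$$
\begin{aligned}
\|\nu_{1,i}\|^2&\lesssim(1-\mu_1)^{i-\rho}+\mu_1,\qquad \|\nu_{s_k}\|^2\lesssim\beta_k\mu_1+\mu_2,\\
\|\nu_{2,i}\|^2&\lesssim\beta_k\mu_1(1-\mu_2)^{i-s_k}+\mu_2\qquad(s_k<i\le s_{k+1}),
\end{aligned}\tag{18}
$$

and $\|\nu_{2,i}\|^2\lesssim\mu_2$ for $t_0<i\le s_1$.

For $i>t_0$, split $\nu_{1,i}=\bar\nu_i-\omega_i$, where

$$
\bar\nu_i=(1-\mu_1)^{i-s(i)}\nu_{s(i)},\qquad \omega_i=\mu_1\sum_{j=s(i)+1}^i(1-\mu_1)^{i-j}\xi_{1,j}.
$$

For $t_0<i\le s_1$, we have $\|\bar\nu_i\|\le C/T$. Since $g\ge\Lambda^{-3}/2$ and $\beta_k\le1/(gk)$, we also have $\sum_{k\le T}\beta_k\lesssim1$. Then (5) and (18) yield

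$$
\sum_{t_0<i<T}\big(\|\nu_i\|^2+\|\nu_{2,i}\|^2+\|\bar\nu_i\|^2\big)\lesssim\Psi.\tag{19}
$$

**Step 2: The statistic.** For an interval $I\subset(t_0,T)$ of length at most $\kappa_2$, define

$$
Q_I=\|\delta\|^2\sum_{i\in I}\pi_{2,i}^2,\qquad S_I=\|\delta\|^2\sum_{i\in I}\pi_{2,i}(\pi_{2,i}-\pi_{1,i}).
$$

We claim that, for all such intervals,

$$
\Big|\sum_{i\in I}\chi(i)-S_I\Big|\lesssim\Psi+\sqrt{\Psi Q_I}.\tag{20}
$$

The conditional mean of $\chi(i)$ is $\tilde w_{2,i}^T(\tilde w_{2,i}-\tilde w_{1,i})$. By (5), (18), and (19),

$$
\sum_{i\in I}\|\tilde w_{2,i}-\tilde w_{1,i}\|^2\lesssim Q_I+\Psi+\kappa_2\mu_1\lesssim Q_I+\Psi^2 .
$$

By Lemma 1, the martingale part of $\sum_I\chi(i)$ is therefore $\lesssim\Psi+\sqrt{Q_I}$. The conditional mean equals

$$
(\pi_{2,i}\delta+\nu_{2,i})^T\big[(\pi_{2,i}-\pi_{1,i})\delta+\nu_{2,i}-\bar\nu_i\big]+\tilde w_{2,i}^T\omega_i .
$$

By Cauchy–Schwarz and (19), the first term sums to $S_I$ within the error allowed in (20).

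For the second term, let $c_{ij}=\mu_1(1-\mu_1)^{i-j}$ if $i\in I$ and $s(i)<j\le i$, and $c_{ij}=0$ otherwise. The row and column sums of this array are at most one, and

$$
\sum_{i\in I}\tilde w_{2,i}^T\omega_i=\sum_j\xi_{1,j}^T\sum_ic_{ij}\tilde w_{2,i}.
$$

Replace $\tilde w_{2,i}$ by $z_{ij}=w_{i+1}^o-a_{2,j}$, which is determined at iteration $j-1$. When $c_{ij}\ne0$, no feedback separates $a_{2,j}$ from $w_{2,i}$, so $\|\tilde w_{2,i}-z_{ij}\|\lesssim\mu_2(i-j+1)$. The replacement thus changes the sum by $\lesssim\kappa_2\mu_2/\mu_1\lesssim\Psi$. The new sum is a martingale in $j$, and

$$
\sum_j\Big\|\sum_ic_{ij}z_{ij}\Big\|^2\le\sum_{i,j}c_{ij}\|z_{ij}\|^2\lesssim Q_I+\Psi+\frac{\kappa_2\mu_2^2}{\mu_1^2}\lesssim Q_I+\Psi^2 .
$$

Another application of Lemma 1 proves (20).

If $\delta=0$ or $I$ ends before $\tau$, then (20) gives $|\sum_I\chi(i)|\lesssim\Psi$. No constant so far depends on $H$. Choosing $H=\Lambda^C\Psi$ above this bound proves (ii).

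**Step 3: The cost.** During the hold, the output is the undisturbed fast filter. Since $t_0-\rho\le\kappa_1+\min(L,\kappa_2)$, (5) and (18) give

$$
\sum_{i=\rho}^{t_0}\|\tilde w_i\|^2\lesssim\frac1{\mu_1}+\mu_1(t_0-\rho+1)\lesssim\Psi .
$$

Let $t$ be the last index of the actual phase. By (17) and (19), it remains to bound $\|\delta\|^2\sum_{t_0<i\le t}\pi_{2,i}^2$ when $\delta\ne0$. Put

$$t_1=\max(\tau,t_0+1),\qquad I=[\,t_1,\ \min(t,t_1+\kappa_2)\,).$$

By (17), the terms outside $I$ contribute at most $C$.

The interval $I$ meets at most two blocks, and no running sum exceeds $H$ before index $t$. Extending a piece of $I$ back to the start of its block adds only indices with $\pi_{2,i}=0$. Applying (20) to these extended pieces gives

$$
S_I\lesssim\Psi+\sqrt{\Psi Q_I}.\tag{21}
$$

Finally, let $m=\lfloor\ell/2\rfloor$ and call $i$ *mature* if $i-\max(\tau,s(i))>m$. For mature $i$, (17) and $\mu_2\le\mu_1/2$ give

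$$
1-\pi_{1,i}/\pi_{2,i}\ge1-e^{-\mu_1\ell/4}\ge\Lambda^{-3}/8 .
$$

If $i\in I$ exceeds $t_1+2m$ and is not mature, then $i-m\in I$ is mature, because $2m\le L$. Moreover, $\pi_{2,i}\le\pi_{2,i-m}$. Hence

$$
Q_I\le4(2m+1)+16\Lambda^3S_I .
$$

With (21) and $m\le\Psi$, this gives $Q_I\lesssim\Psi+\sqrt{\Psi Q_I}$. Therefore $Q_I\lesssim\Psi$, which proves (iii). ∎
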